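# An Iterated-Logarithm Power–Delay Law for Per-Subband Auctions in OFDMA Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the delay incurred by auctioning the subbands of an OFDMA uplink separately, as in the scalarized auction of Cui and Lau. The numbers of users and subbands are large and proportional, the best channel gain has probability $q$, and the power per subband must be within $\epsilon$ of its minimum. Put $\Lambda=\log(1/\epsilon)/\log\log(1/\epsilon)$. If each user applies one bid table to all subbands, the average delay is $\Omega(\Lambda)$, whatever Q-factors are learned. If the tables may depend on the subband, the optimal delay is $\log_{1/(1-q)}\Lambda$ *up to an additive constant*. The lower bound allows global queue information, while a *layered auction* attains it with local queue information. Letting each bid depend on the user's whole channel vector gains only a constant factor. With $R$ bidding rounds per slot, the optimal delay is an $(R+1)$-fold iterated logarithm of $1/\epsilon$, and we find its leading constant. Bounded delay takes $\log^*(1/\epsilon)-O(1)$ rounds, although one round of bundle bids achieves it.

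## I. Introduction

The tradeoff between transmit power and queueing delay is well understood for systems of fixed size. Operating within $\epsilon$ of the minimum power requires delay $\Omega(\epsilon^{-1/2})$ on one link [2] and on a multiuser downlink [3]; see [4] for a recent sharp single-queue law of this type. In a wideband system, many users share many subbands and the delay can be far smaller. The difficulty is then to coordinate the users within a slot.

Cui and Lau [1] coordinate them by an auction. In their general model, each user submits a Q-factor for every set of subbands. For exponential packets that are long relative to a slot, they reduce this to one scalar bid per subband, and argue asymptotic optimality as the number of users grows. Three questions arise if this inexpensive auction is to serve in the general model.

- **The Cost of Scalar Bids.** A user that bids on many subbands may win more than it can fill. For MaxWeight-type rules at fixed load, this effect is known to give a zero large-deviations rate function [5], [6]. We know of no lower bound that covers all bidding rules.
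- **The Choice of the Bid Table.** In [1], a user learns one table and applies it to all subbands. The subbands are statistically identical, but the best policy need not treat them alike.
- **The Number of Rounds.** The scheme in [1] avoids iterating within a slot. The greedy small-delay schedulers of [5], [6] take one round per subband. The tradeoff between these extremes has not, to our knowledge, been determined.

Table I gives our answers. We write $\ell_1=\log(1/\epsilon)$, $\ell_{i+1}=\log\ell_i$ and $b=1/(1-q)$.

**Table I. Average delay at excess power $\epsilon$.**

| Auction | Lower bound | Achieved in large systems |
|---|---|---|
| One table per user, as in [1] | $c\,\ell_1/\ell_2$ | |
| Scalar bids, one round | $\log_b(\ell_1/\ell_2)-C$ | $\log_b(\ell_1/\ell_2)+C$ |
| Scalar bids, $R\ge2$ rounds | $\log_b(\ell_R/\ell_{R+1})-C$ | $\log_b\ell_R+C$ |
| Bids using all own gains, one round | $\frac q2\log_b(\ell_1/\ell_2)-C$ | $q\log_b(\ell_1/\ell_2)+C$ |
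| Bundle bids, one round | | $C$ |

The value of interaction has been studied for static problems, including auctions [8] and parallel balls-into-bins [7]. The closest result in form is that of Lenzen and Wattenhofer [7], who obtain iterated-logarithm loads and a $\log^*$ round complexity. Their lower bound needs anonymous bins and a message budget. Ours needs neither, because the backlog itself limits the number of useful bids. Two ideas in our construction are borrowed. Geometrically shrinking layers appear in multilevel hashing [9], and tower-type progress across rounds appears in [7] and the earlier work cited there.

## II. System Models

This section describes the general model of [1, Sec. II] with identical users, followed by the classes of auctions. There are $N$ subbands and $K=\alpha N$ users, where $\alpha>0$ is fixed.

### A. OFDMA Physical Layer Model

**Assumption 1.** The power gains $h_{k,n}(t)$ are i.i.d. over users $k$, subbands $n$ and slots $t$, and take finitely many values. The largest value $h^*$ has probability $q\in(0,1)$.

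Put $\theta=1-q=1/b$. Subband $n$ is *good* for user $k$ if $h_{k,n}=h^*$. Each subband goes to at most one user, and carries at most $\log(1+ph)$ nats per slot at power $p$ and gain $h$.

### B. Source Model and Queue Dynamics

**Assumption 2.** The arrivals $A_k(t)\ge0$ are i.i.d. over users and slots, are independent of the gains, and have positive mean and finite variance.

Let $r$ be the offered traffic per subband, in nats per slot. We measure data in units of $r$ nats, so that $\lambda=\mathbb E A_k=1/\alpha$. Sending $x$ units on a good subband takes power $\phi(x)=(e^{rx}-1)/h^*$.

Let $x_n$ be the data sent on subband $n$. User $k$ wins $W_k$ subbands and sends a total of $U_k\le Q_k$ on them. With buffer size $N_Q\le\infty$,
$$Q_k(t+1)=\min\{Q_k(t)-U_k(t)+A_k(t),\,N_Q\}.$$

### C. Auction Policies

Let $\mathcal F$ be the side information at the start of a slot. It contains the whole queue vector $\mathbf Q$, and may contain any history and any randomness independent of the current gains and arrivals.

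**Definition 1 (Scalar Auction with $R$ Rounds).** All subbands are initially open. In each round, each user $k$ either abstains or submits a real bid on each open subband $n$. This decision may depend on $k$, $n$, $\mathcal F$, the results of earlier rounds, and $h_{k,n}$. A subband that receives a bid goes to its highest bidder and closes. Ties follow an order determined by $\mathcal F$. The winners are broadcast after each round. After the last round, the powers may be chosen arbitrarily.

**Definition 2 (Uniform and Joint Auctions).** A one-round scalar auction is *uniform* if the decision is a function of $(k,\mathbf Q,h_{k,n})$ only, and the tie-breaking order is fixed or is drawn i.i.d. across subbands. A *joint* auction is a one-round auction as in Definition 1, except that each decision of user $k$ may depend on all of $h_{k,1},\dots,h_{k,N}$.

The scalarized auction of [1, Sec. V-C] is uniform for every value of its Q-factors and multipliers.

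## III. Problem Formulation and Delay Lower Bounds

### A. Formulation

We consider policies in steady state, so that $\mathbf Q(t)$ and $\mathbf Q(t+1)$ have the same law. By convexity, carrying all the traffic takes power at least $P_0=\phi(1)$ per subband.

**Problem 1.** Minimize the average delay
$$\overline T=\frac1{K\lambda}\sum_k\mathbb EQ_k=\frac1N\sum_k\mathbb EQ_k$$
over *$\epsilon$-feasible* policies. These have average total power at most $N(P_0+\epsilon)$ and throughput $\sum_k\mathbb EU_k\ge(1-\epsilon)N$.

Throughout, $\epsilon$ is sufficiently small. The positive constants $c,C$ may change from line to line. They, and the threshold on $\epsilon$, depend only on $\alpha$ and the gain and arrival laws, and not on $N$, $N_Q$ or $R$. In the lower bounds we may assume $\overline T<\infty$.

### B. Consequences of Near-Minimal Power

Call a subband *bad* if it is not awarded to a user for which it is good, and let $N_{\rm bad}$ count the bad subbands. For $m>0$ define
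$$B(m)=\frac1N\sum_k\mathbb E\big[Q_k\mathbf 1[Q_k>m]\big],$$
$$s(m)=\overline T-B(m)+\alpha+1,\qquad \psi(m)=\frac{B(m/4)+1}{m}.$$
The first lemma says that short queues rarely win more than they can fill, and that long queues win few subbands.

**Lemma 1 (Short and Long Queues).** *An $\epsilon$-feasible policy has $\mathbb EN_{\rm bad}\le C\epsilon N$. Let $Z_k\ge0$ be integer random variables with $\sum_k(Z_k-W_k)^+\le N_{\rm bad}$. For $1\le M\le1/\epsilon$ and $0<m\le M$,*
$$\sum_k\mathbb E\big[Z_k\mathbf 1[Q_k\le M,\ Z_k\ge Q_k+1]\big]\le CM^2\epsilon N,\tag{1}$$
$$\sum_k\mathbb E\big[Z_k\mathbf 1[Q_k>m]\big]\le C\psi(m)N.\tag{2}$$

*Proof:* See Appendix A.

**Theorem 1 (Uniform Auctions).** *If $N\ge\ell_1$, every $\epsilon$-feasible uniform auction has $\overline T\ge c\,\ell_1/\ell_2$.*

*Proof:* See Appendix B.

### C. Scalar Auctions

A subband is *clean* after round $i$ if it is still open and no user's rule in rounds $1,\dots,i$ prescribed a bid on it at a gain below $h^*$. Let $Nu_i$ be the expected number of such subbands. Then $u_0=1$, and $u_R\le C\epsilon$ by Lemma 1.

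**Lemma 2 (Progress in One Round).** *Let $M=\lfloor\ell_1/(2\ell_2)\rfloor$. In an $\epsilon$-feasible scalar auction, for every round $i$ and every $0<m\le M$,*
$$u_i\ge u_{i-1}\,\theta^{s(m)/u_{i-1}}-C\psi(m),\tag{3}$$
*where the first term is zero if $u_{i-1}=0$.*

*Proof:* See Appendix C.

Queues between $m/4$ and $m$ contribute to both $s(m)$ and $\psi(m)$. Using all values of $m$ shows that this overlap costs only an additive constant.

**Lemma 3 (Combining the Scales).** *Let $\kappa\in\{1,q\}$ and $M\ge1$. If $\theta^{s(m)/\kappa}\le C_1\psi(m)$ for all $0<m\le M$, then $\overline T\ge\kappa\log_bM-C$, where $C$ also depends on $C_1$.*

**Theorem 2 (Scalar Auctions).** *Let $R\ge1$ satisfy $\ell_R\ge e$. For all $N$ and $N_Q$, every $\epsilon$-feasible scalar auction with $R$ rounds has*
$$\overline T\ge\log_b(\ell_R/\ell_{R+1})-C.$$

*Proofs:* See Appendix D.

### D. Joint Auctions

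In a joint auction, a user's wins on different subbands can be negatively correlated, which might protect it from winning too many. The protection is limited, because any competitor may have poor gains on all the subbands concerned.

**Theorem 3 (Joint Auctions).** *For all $N$ and $N_Q$, every $\epsilon$-feasible joint auction has*
$$\overline T\ge\tfrac q2\log_b(\ell_1/\ell_2)-C.$$

*Proof:* See Appendix E.

## IV. Decentralized Solution via a Layered Auction

This section constructs the auctions in the last column of Table I. Users are divided into priority layers, each of which claims about a fraction $q$ of the subbands left by its predecessors. A user in an early layer bids only when it could fill every subband it bids on. A user in a late layer bids on many more subbands than it could fill, since it is unlikely to win many.

### A. Per-Stage Auction

Choose $\eta=c\epsilon$ with $\phi(1+\eta)\le P_0+\epsilon$, and call $1+\eta$ units a *packet*. In the construction and in Appendices F–I, queues, arrivals and buffers are measured in packets and need not be integers. The mean arrival is then $\lambda'=\lambda/(1+\eta)$, and the buffer is $N_Q'=N_Q/(1+\eta)$. We assume $\epsilon^{-2}\le N_Q<\infty$.

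Each layer belongs to one round. It has a number of places for users, a list length $L$, a bid cap $\bar L$ and a threshold $Q^{\rm th}$. The *scalar version* has $\bar L=L$. The *joint version* has one round and $\bar L=\lceil qL\rceil$.

- **Hopping.** In each slot and for each layer, a public random pattern puts the open subbands and the places in independent uniform orders. It deals $L$ subbands to each place in turn, until the subbands or the places run out.
- **Bidding.** A user is *active* if $Q_k\ge Q^{\rm th}$. An active user in the $j$-th layer of the round bids $1/j$ on the first $\bar L$ good subbands of its list, or on all of them if there are fewer.
- **Power Allocation.** The user sends $\min\{W_k,Q_k\}$ packets, at most one per subband, with the least power that suffices.

### B. Layer Parameters

Put $M'=\lceil3\ell_1/\ell_2\rceil$ and $g(L)=\mathbb E\min\{\mathrm{Bin}(L,q),\bar L\}$. Layers are generated from a pair $(u,v)$, initially $(1,1)$. In the large-system limit, $u$ will be the fraction of subbands open at the start of the round, and $v$ the fraction of those left by earlier layers of that round.

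1. Let $L$ be the least positive integer with $v\,g(L)\ge\lambda(1+\sqrt v)$. The layer has $\lfloor uN/L\rfloor$ places and threshold $Q^{\rm th}=\min\{\bar L,M'\}$.
2. Let $S$ be the number of successes in $\min\{\mathrm{Bin}(L,q),\bar L\}$ independent trials of probability $v$. With i.i.d. copies of $S$ and $A$, define the *reference queue*
$$Q(t+1)=\min\big\{\big(Q(t)-S(t)\mathbf 1[Q(t)\ge Q^{\rm th}]\big)^++A(t),\,N_Q'\big\}.\tag{4}$$
A long enough run with $S=0$ and arrivals bounded away from zero fills the buffer from any state, so (4) has a unique stationary law. Under this law put $w=\mathbb E\big[S\,\mathbf 1[Q\ge Q^{\rm th}]\big]$.
3. Replace $v$ by $v-w/L$, which is at least $\theta v$.

Layers are added to round $i$ while $uv>\delta_i$. The next round then starts from $(uv,1)$. The last round has $\delta_R=\eta/4$. If $R\ge2$, we take $\delta_1=1/\ell_R$ and $\delta_i=\ell_{R+1-i}^{-2}$ for $1<i<R$.

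The users fill the places in order. For the analysis, any remaining places hold fictitious users. This does not affect the real users, since a user is influenced only by earlier layers.

### C. Performance Analysis

**Lemma 4 (Reference Queues).** *In every layer, the reference queue loses at most $C\epsilon^{3/2}$ packets per slot, and*
$$\frac\lambda q\le Lv\le\frac\lambda q(1+C\sqrt v),\qquad \mathbb EQ\le Q^{\rm th}+\frac C{\sqrt v},\tag{5}$$
$$\lambda(1-2\eta)\le w\le\lambda(1-\eta/2).\tag{6}$$
*The $j$-th layer of a round has $v\le C\theta^{j-1}$, and there are $O(\ell_1)$ layers in all.*

*Proof:* See Appendix F.

**Lemma 5 (Large-System Limit).** *Let $S_k$ be the number of subbands that user $k$ would win if active. As $N\to\infty$, the stationary law of $(Q_k,S_k)$ in each layer converges in total variation to that of $(Q,S)$ in (4).*

*Proof:* See Appendix G.

**Theorem 4 (Achievable Delay).** *Let $\ell_R\ge e$ and $\epsilon^{-2}\le N_Q<\infty$. For $N\ge N_0(\epsilon,N_Q)$, the layered auction has a place for every user and is $\epsilon$-feasible, with*
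$$\overline T\le C+\begin{cases}\log_b(\ell_1/\ell_2)&\text{scalar version, }R=1,\\ \log_b\ell_R&\text{scalar version, }R\ge2,\\ q\log_b(\ell_1/\ell_2)&\text{joint version.}\end{cases}$$
*Moreover, each user has average power at most $N(P_0+\epsilon)/K$ and a full buffer with probability at most $\epsilon$.*

*Proof:* See Appendix H.

**Remark 1 (Information and Signaling).** A user needs only its own queue and gains, the hopping pattern, and the broadcast results. Its bid value is fixed by its layer, so one bit per listed subband suffices. The bids therefore take $O(N\log(1/\epsilon))$ bits per slot, compared with $KN$ real numbers in [1].

## V. Consequences and Discussions

Theorems 2 and 4 determine the optimal one-round scalar delay up to an additive constant. For each fixed $R$, they give the large-system optimum $(1+o(1))\,\ell_{R+1}/\log b$. Since their constants do not depend on $R$, they also determine the number of rounds needed for bounded delay. Let $\log^*x$ be the number of logarithms needed to bring $x$ to at most 1.

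**Corollary 1 (Rounds for Bounded Delay).** *In large systems, an $\epsilon$-feasible scalar auction with at most $\log^*(1/\epsilon)$ rounds attains $\overline T\le C$. For fixed $D$, every $\epsilon$-feasible scalar auction with $\overline T\le D$ uses at least $\log^*(1/\epsilon)-O_D(1)$ rounds.*

*Proof:* Apply Theorem 4 with the largest $R$ such that $\ell_R\ge e$. It has $\ell_R<e^e$ and lies between $\log^*(1/\epsilon)-2$ and $\log^*(1/\epsilon)$. For any smaller $R$, Theorem 2 bounds $\ell_R$ in terms of $D$, and $\log^*(1/\epsilon)=R+\log^*\ell_R$. ∎

For comparison, consider the bundle auction of [1, Sec. IV-B], which optimizes a sum of per-user values over all allocations. The next lemma is a mean-delay form of the known effectiveness of matching-based schedulers [5], [6].

**Lemma 6 (Bundle Bids).** *For $\epsilon^{-2}\le N_Q<\infty$ and large $N$, a one-round bundle auction whose bids use only local queues and gains is $\epsilon$-feasible with $\overline T\le C$.*

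*Proof:* See Appendix I.

Thus the unbounded delay in Theorems 1–3 is caused by awarding the subbands separately. Additive per-user values alone do not cause it.

**Remark 2 (Scope).** The asymptotic optimality statement in [1, Thm. 2] concerns a fixed number of subbands and a departure probability that is linear in the allocated rate. Our bounds do not address that setting. They show that no choice of bids extends the statement to the general model with proportionally many subbands.

**Remark 3 (Remaining Gaps).** For $R\ge2$ our bounds differ by the lower-order term $\log_b\ell_{R+1}+C$. For joint auctions the leading constants differ by a factor of two. We have not estimated $N_0$.

## VI. Summary

In a large OFDMA uplink near minimum power, one bid table per user forces delay $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$. Subband-dependent tables reduce it exponentially, and the layered auction is optimal among one-round scalar auctions up to an additive constant. No one-round auction that gives each subband to its highest bidder beats order $\log\log(1/\epsilon)$ using local channel information. Each further round of scalar bids applies one more logarithm to the optimal delay.

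## Appendix A: Proof of Lemma 1

We have $\phi''\ge r^2/h^*$ on $[0,\infty)$. On a bad subband, either $x_n=0$ or the gain is at most the second largest value, so the power is at least $\phi(x_n)+cx_n$. Hence the power on subband $n$ is at least
$$P_0+\phi'(1)(x_n-1)+c(x_n-1)^2+cx_n\mathbf 1[n\text{ is bad}].$$
Sum over $n$, take expectations, and use both feasibility constraints. Since $(x-1)^2+x\ge3/4$,
$$\mathbb E\sum_n(x_n-1)^2+\mathbb EN_{\rm bad}\le C\epsilon N.$$
Put $e_k=\sum_{n\text{ won by }k}(x_n-1)^2+(Z_k-W_k)^+$, so that $\sum_k\mathbb Ee_k\le C\epsilon N$.

Take $\min\{Z_k,W_k\}$ of the amounts $x_n$ sent by user $k$, and append zeros to obtain $Z_k$ numbers. Their sum is at most $U_k$, and their squared deviations from 1 sum to at most $e_k$. The Cauchy–Schwarz inequality and $1\le2x+(x-1)^2$ give
$$\big((Z_k-U_k)^+\big)^2\le Z_ke_k,\qquad Z_k\le2U_k+e_k.\tag{7}$$
If $Q_k\le M$ and $Z_k\ge Q_k+1$, then $Z_k-U_k\ge Z_k/(M+1)$. Hence $Z_k\le(M+1)^2e_k$, which proves (1).

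Next let $f(x)=(x-m/2)^+$. If $Q_k>m$, then $f(Q_k)-f(Q_k-U_k)\ge U_k/2$. In steady state, the expected decrease of $f$ through service equals its expected increase through arrivals. Therefore
$$\begin{aligned}\tfrac12\mathbb E\big[U_k\mathbf 1[Q_k>m]\big]&\le\mathbb E\big[A_k\mathbf 1[Q_k+A_k>m/2]\big]\\&\le\lambda\Pr[Q_k>m/4]+\mathbb E\big[A_k\mathbf 1[A_k>m/4]\big]\\&\le\frac4m\Big(\lambda\,\mathbb E\big[Q_k\mathbf 1[Q_k>m/4]\big]+\mathbb EA_k^2\Big).\end{aligned}$$
Summing over $k$ and using (7) and $\epsilon\le1/m\le\psi(m)$ proves (2). ∎

## Appendix B: Proof of Theorem 1

Let $M=\lfloor\ell_1/(2\ell_2)\rfloor<N$ and $Z_k=W_k$. Given $\mathbf Q$, we have $W_k\sim\mathrm{Bin}(N,\mu_k/N)$ for some $\mu_k=\mu_k(\mathbf Q)$. Also $\sum_k\mathbb E\mu_k\ge N-\mathbb EN_{\rm bad}\ge3N/4$. Terms with $\mu_k<\lambda/4$ contribute at most $N/4$ to this sum.

Suppose $\mu_k\ge\lambda/4$. Among $N-1$ trials there are $M$ disjoint groups of size at least $N/(2M)$. Requiring a success in each group gives
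$$\begin{aligned}\mathbb E\big[W_k\mathbf 1[W_k\ge M+1]\mid\mathbf Q\big]&=\mu_k\Pr[\mathrm{Bin}(N-1,\mu_k/N)\ge M]\\&\ge\mu_k\big(1-e^{-\lambda/(8M)}\big)^M\ge\mu_k\epsilon^{2/3}.\end{aligned}$$
By (1), terms with $\mu_k\ge\lambda/4$ and $Q_k\le M$ contribute at most $CM^2\epsilon^{1/3}N\le N/4$. So terms with $Q_k>M$ contribute at least $N/4$. Now (2) gives $1/4\le C(\overline T+1)/M$. ∎

## Appendix C: Proof of Lemma 2

*Step 1: Conditional independence.* Condition on $\mathcal F$ and the results of rounds before $i$. These determine all bidding rules through round $i$, and the set of subbands that are clean when round $i$ starts. Given $\mathcal F$, the event that these results occur is an intersection of events, each involving the gains of one subband. For a clean subband, the event says only that it is not good for certain users, whom we call *excluded*. Thus the gains on clean subbands remain independent, and those of non-excluded users keep their original law.

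For each clean subband, list the non-excluded users who would bid at gain $h^*$, in decreasing order of those bids and with ties ordered as in the auction. The *leader* is the first listed user for which the subband is good, if there is one. The $j$-th listed user is the leader with probability $q\theta^{j-1}$, independently across subbands. Let $Z_k$ count the clean subbands led by $k$. A leader wins unless the subband is bad, so Lemma 1 applies to $Z_k$.

*Step 2: Short queues occupy few top positions.* Let $d=\lceil\log_bM\rceil$, and let $\nu_k$ count the lists in which $k$ is among the first $d$ users. User $k$ leads each of these subbands with probability at least $q/M$.

Suppose $Q_k\le M$ and $\nu_k\ge Q_k+1$. Each of the $\nu_k$ subbands then lies in a set of $\lceil Q_k\rceil+1$ of them. User $k$ leads this whole set with probability at least $(q/M)^{M+1}\ge\epsilon^{2/3}$. So the conditional expectation of $Z_k\mathbf 1[Z_k\ge Q_k+1]$ is at least $\epsilon^{2/3}\nu_k$. By (1),
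$$\begin{aligned}\sum_k\mathbb E\big[\nu_k\mathbf 1[Q_k\le m]\big]&\le\sum_k\mathbb E\big[(Q_k+1)\mathbf 1[Q_k\le m]\big]+CM^2\epsilon^{1/3}N\\&\le s(m)N.\end{aligned}\tag{8}$$

*Step 3: Many subbands stay clean.* Let $j_n$ be the length of the longest initial segment of list $n$ whose users all have $Q_k\le m$, truncated at $d$. By (8), $\mathbb E\sum_{n\text{ clean}}j_n\le s(m)N$. There are three cases.

- If $j_n=d$, then $\theta^{j_n}\le1/M$.
- If $j_n<d$ and the list continues, its next user has $Q_k>m$ and leads with probability $q\theta^{j_n}$.
- If $j_n<d$ and the list ends, there is no leader with probability $\theta^{j_n}$. On this event the subband stays clean, unless some rule prescribes a bid at a lower gain. In that case it is bad with conditional probability at least $p_{\min}$, the least probability of a gain value.

Consequently,
$$\mathbb E\sum_{n\text{ clean}}\theta^{j_n}\le\frac NM+\frac1q\sum_k\mathbb E\big[Z_k\mathbf 1[Q_k>m]\big]+Nu_i+\frac{\mathbb EN_{\rm bad}}{p_{\min}}.$$
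By Lemma 1, the right side is at most $Nu_i+C\psi(m)N$. The left side integrates $\theta^{j_n}$ against a measure of mass $Nu_{i-1}$. By Jensen's inequality it is at least $Nu_{i-1}\theta^{s(m)/u_{i-1}}$. ∎

## Appendix D: Proofs of Lemma 3 and Theorem 2

*Lemma 3.* Put
$$B_i=B(4^{-i}M),\qquad a=\kappa\log_b8,\qquad \Gamma=M\theta^{(\overline T+\alpha+1)/\kappa}/C_1.$$
The hypothesis gives $B_{i+1}+1\ge\Gamma4^{-i}b^{B_i/\kappa}$ for all $i\ge0$. Suppose $\Gamma\ge a+1$. If $B_i\ge ai$, then
$$B_{i+1}+1\ge(a+1)2^i\ge a(i+1)+1.$$
Since $B_0\ge0$, induction gives $B_i\ge ai$ for all $i$. This contradicts $B_i\le\overline T$. Hence $\Gamma<a+1$, which is the claim. ∎

*Theorem 2 for $R=1$.* Lemma 2 and $u_1\le C\epsilon$ give $\theta^{s(m)}\le C\psi(m)$ for all $0<m\le M$. Apply Lemma 3 with $\kappa=1$.

*Theorem 2 for $R\ge2$.* We may assume $\overline T\le\log_b\ell_1$. Then the error term in (3) at $m=M$ is at most $C\ell_2^2/\ell_1\le\ell_1^{-1/2}$. Put $\sigma=(\overline T+\alpha+1)\log b$ and $F(u)=ue^{-\sigma/u}$. The function $F$ is increasing, and
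$$u_i\ge F(u_{i-1})-\ell_1^{-1/2}.$$
Define the decreasing sequence $a_0=1$, $a_i=F(a_{i-1})/2$. If $a_R\ge\ell_1^{-1/2}$, induction gives $u_i\ge a_i$ for $i\le R$, contradicting $u_R\le C\epsilon$. So $a_R<\ell_1^{-1/2}$.

Let $z_i=(4\sigma+12)/a_i$. Since $\log(8\sigma+24)\le\sigma+5$,
$$\log z_i=\log(8\sigma+24)+\log\frac1{a_{i-1}}+\frac\sigma{a_{i-1}}\le\frac{2\sigma+6}{a_{i-1}}=\frac{z_{i-1}}2.$$
From $z_R\ge\ell_1^{1/2}$ we obtain $z_{R-1}\ge\ell_2$, and by iteration $z_1\ge\ell_R$. That is, $(8\sigma+24)e^\sigma\ge\ell_R$. Either $\sigma\ge\ell_{R+1}$, or $e^\sigma\ge\ell_R/(32\ell_{R+1})$ because $\ell_{R+1}\ge1$. Both cases give the theorem. ∎

## Appendix E: Proof of Theorem 3

Let $M=\lfloor c_0\sqrt{\ell_1/\ell_2}\rfloor$ for a small constant $c_0$, and condition on $\mathcal F$. The users' bid vectors are then independent, and each takes finitely many values. Perturbing these values according to the tie-breaking order, we may assume that two users never share a possible bid value on a subband.

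*Retain* only bids made at gain $h^*$. Call the highest retained bidder the leader, and let $Z_k$ count the subbands led by $k$. Lemma 1 applies to these $Z_k$.

*Step 1: High bids.* Call a possible retained value $x$ on subband $n$ *high* if, with probability at least $1/M$, no retained bid on $n$ exceeds $x$. Every high value exceeds every other retained value. Considering the largest value that is not high gives
$$\Pr[n\text{ has a leader but no high bid}]\le1/M.\tag{9}$$
Let $y_{k,n}\le q$ be the probability that $k$ makes a high bid on $n$. If high values exist, let the least one belong to user $k_0$. Any other user bids high exactly when its retained bid exceeds that value, so $\prod_{k\ne k_0}(1-y_{k,n})\ge1/M$. Since $1-y_{k_0,n}\ge\theta$, we have in all cases
$$\sum_ky_{k,n}\le\log(bM).\tag{10}$$

*Step 2: Simultaneous wins.* Condition also on the gains of user $k$, and let $\nu_k$ be its number of high bids. Let $G$ be any set of at most $M+1$ subbands on which it bids high. For $j\ne k$ put $y_j=\sum_{n\in G}y_{j,n}$. User $j$ makes no high bid in $G$ with probability at least
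$$\max\{1-y_j,\ \theta^{M+1}\}\ge e^{-CMy_j}.$$
The first term is a union bound, and the second comes from the event that no subband of $G$ is good for $j$. For the inequality, use the first term when $y_j\le1/2$ and the second otherwise.

By independence and (10), user $k$ leads all of $G$ with probability at least $\exp(-CM^2\log(bM))$. This is at least $\epsilon^{2/3}$ if $c_0$ is small. The derivation of (8) now applies unchanged, and gives
$$\mathbb E\sum_n\ \sum_{k:Q_k\le m}y_{k,n}\le s(m)N,\qquad0<m\le M.$$

*Step 3: Coverage.* Concavity of $\log(1-y)$ gives $1-y\ge\theta^{y/q}$ on $[0,q]$. By Jensen's inequality, the expected number of subbands with no high bid from a user with $Q_k\le m$ is at least $N\theta^{s(m)/q}$.

Each such subband is led by a user with $Q_k>m$, or falls under (9), or has no leader and is therefore bad. By Lemma 1, $\theta^{s(m)/q}\le C\psi(m)$. Lemma 3 with $\kappa=q$ completes the proof. ∎

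## Appendix F: Proof of Lemma 4

Every layer has $v\ge uv>\eta/4$. The binomial variance gives $qL-\sqrt L\le g(L)\le qL$. The upper bound implies $Lv\ge\lambda/q$. The lower bound shows that $\lceil\lambda(1+C_2\sqrt v)/(qv)\rceil$ satisfies the condition defining $L$ when $C_2$ is a large constant. This proves the first part of (5). In particular, $S$ is dominated by a binomial variable of mean at most $C$.

We use Kingman's second-moment argument [10]. For $Y=(Q-Q^{\rm th})^+$, recursion (4) gives $Y(t+1)\le(Y-S)^++A$. Hence $Y(t+1)^2\le(Y-S)^2+A^2+2AY$, and stationarity yields
$$\mathbb EY\le\frac{\mathbb ES^2+\mathbb EA^2}{2(\mathbb ES-\lambda')}\le\frac C{\sqrt v}.$$
This completes (5), and shows that $\mathbb EQ\le C\epsilon^{-1/2}$. The mean loss is at most
$$\mathbb E\big[A\,\mathbf 1[Q+A>N_Q']\big]\le\frac{\lambda\,\mathbb EQ+\mathbb EA^2}{N_Q'}\le C\epsilon^{3/2}.\tag{11}$$

The unused service is $(S-Q)^+\mathbf 1[Q\ge Q^{\rm th}]$. It vanishes if $Q^{\rm th}=\bar L$. Otherwise its mean is at most
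$$\mathbb E(S-M')^+\le\mathbb E\binom S{M'+1}\le\frac{C^{M'+1}}{(M'+1)!}\le\epsilon^2.$$
By flow balance, $w$ equals $\lambda'$ minus the mean loss plus the mean unused service. This proves (6).

By (5), (6) and $\eta<4v$, a layer multiplies $v$ by
$$1-\frac w{Lv}\le1-\frac{q(1-2\eta)}{1+C\sqrt v}\le\min\{1-c,\ \theta(1+C\sqrt v)\}.$$
The first bound shows that there are $O(\ell_1)$ layers, and that $\sum\sqrt v\le C$ over the layers of one round. Multiplying the second bounds then gives $v\le C\theta^{j-1}$ in the $j$-th layer. ∎

## Appendix G: Proof of Lemma 5

A long enough run with no good gains and with arrivals bounded away from zero fills all buffers. So the finite system has a unique stationary law, under which the users of each layer are exchangeable.

We use induction over the layers. The hypothesis for a layer is that, in a stationary slot, $uN+o(N)$ subbands are open when its round starts, and $uvN+o(N)$ of them receive no bid from earlier layers. Both statements are meant in probability. They are trivial for the first layer.

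Fix two users $k,k'$ of the layer and a window $-T\le t\le0$. Earlier layers evolve independently of this layer's hopping, gains and arrivals. With probability tending to one, both users receive full lists throughout the window. In each slot their lists are $2L$ subbands drawn without replacement from the open set, of which a fraction $v+o(1)$ is unclaimed. Hence the variables $(S_k,A_k,S_{k'},A_{k'})$ on the window converge in total variation to the inputs of two independent reference queues.

For a reference queue, the probability that a buffer-filling run occurs within the window before time 0 tends to one as $T\to\infty$. After such a run, the queue at time 0 is a function of the inputs in the window alone. The same function applies to the actual user, which obeys (4) with input $S_k$. Letting $N\to\infty$ and then $T\to\infty$, the pairs $(Q_k,S_k)$ and $(Q_{k'},S_{k'})$ at time 0 converge in total variation to two independent stationary copies of $(Q,S)$.

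The variables $W_k=S_k\mathbf 1[Q_k\ge Q^{\rm th}]$ are therefore bounded, exchangeable and asymptotically uncorrelated, with limiting mean $w$. By Chebyshev's inequality, the layer wins $uwN/L+o(N)$ subbands in probability. This is the hypothesis for the next layer, in the same round or a later one. ∎

## Appendix H: Proof of Theorem 4

*Places.* The quantities $uw/L$ telescope over the layers to at least $1-\eta/4$. By (6),
$$\sum_{\rm layers}\frac uL\ge\frac{1-\eta/4}{\lambda(1-\eta/2)}>\alpha.$$
So there are at least $K$ places for large $N$.

*Feasibility.* Only good subbands are used, and each carries at most $1+\eta$ units. By convexity, the energy per unit is at most $\phi(1+\eta)/(1+\eta)\le P_0+\epsilon$. Each user sends on average at most $\lambda=N/K$ units, which gives its power bound. By Lemmas 4 and 5 and Markov's inequality, its loss fraction and its full-buffer probability are at most $C\epsilon^{3/2}+o(1)\le\epsilon$.

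*Delay.* Let $\kappa=1$ in the scalar version and $\kappa=q$ in the joint version. By Lemma 5 and (5), the limiting backlog of a layer, divided by $N$, is at most
$$\frac uL\Big(Q^{\rm th}+\frac C{\sqrt v}\Big)\le u\big(\min\{\kappa,CM'v\}+C\sqrt v\big).$$
Since $v\le C\theta^{j-1}$, a round with $J$ layers contributes at most
$$u\big(\kappa\min\{J,\log_bM'\}+C\big).\tag{12}$$
This gives both one-round bounds.

Let $R\ge2$. A round $i<R$ has $J\le\log_b(1/\delta_i)+C$ layers, and a round $i\ge2$ has $u\le\delta_{i-1}$. By (12), round 1 contributes at most $\log_b\ell_R+C$, and round $i\ge2$ at most $C\delta_{i-1}\ell_{R+2-i}$. The latter is $C$ for $i=2$ and $C/\ell_{R+2-i}$ for $i\ge3$. Since $\ell_{j-1}\ge2\ell_j$ and $\ell_R\ge e$, these terms have a sum bounded independently of $R$.

Converting packets to units multiplies each bound by $1+\eta$, which adds $O(\epsilon\ell_2)$. ∎

## Appendix I: Proof of Lemma 6

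User $k$ values a set of subbands at the minimum of $\lfloor Q_k\rfloor$ and the number of good subbands in the set. The base station maximizes the total value. Each user sends as many packets as its value, one per good subband. The power constraint holds as in Appendix H, and a stationary law exists as in Appendix G.

Call a user unsatisfied if it sends fewer than $\lfloor Q_k\rfloor$ packets. By optimality, no idle subband is good for an unsatisfied user. Let $\delta=\min\{\eta/4,1/N_Q'\}$. Except with probability $2^{K+N}\theta^{\delta^2KN}$, every set of at least $\delta K$ users and every set of at least $\delta N$ subbands contain a good pair. In that case, either fewer than $\delta N$ subbands are idle or fewer than $\delta K$ users are unsatisfied. The second alternative leaves at most $2K$ packets after service.

Let $Y$ be the excess over $2K$ of the total backlog after service. Outside the exceptional event,
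$$Y(t+1)\le(Y(t)+\xi)^+,\qquad\xi=\sum_kA_k(t)-(1-\delta)N.$$
Here $-\mathbb E\xi\in[\eta N/2,\eta N]$ and $\operatorname{Var}\xi\le CN$. Since $Y\le KN_Q'$, squaring and using stationarity gives
$$\mathbb EY\le\frac{\mathbb E\xi^2+o(1)}{2|\mathbb E\xi|}\le N$$
for large $N$. Thus $\sum_k\mathbb EQ_k\le2K+2N$. The first inequality in (11) bounds the total loss by $C\epsilon^2N$. ∎
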